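# Dimension-Free Global Convergence of Restarted SGD for Logistic Loss on Two Layer Neural Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that ordinary mini-batch SGD, restarted from Gaussian weights, finds the global minimum of the regularized logistic risk of a depth 2 net. This holds for any data, any width and every regularization strength $\lambda>0$. A run of $\tilde O(1/\epsilon)$ steps ends $\epsilon$-close to the minimum with probability at least $c\,\epsilon^{k/2}$. Here $k=O(\|a\|_2^2/\lambda^2)$ for outer weights $a$ and inputs of norm at most one. Neither $c$ nor the bound on $k$ depends on the width, the input dimension or the training set. We show that this exponent is optimal within a factor of three. For sigmoid, tanh and SoftPlus gates, we also show that fixing $k$ coordinates during each run reduces the total number of SGD steps to $\tilde O(1/\epsilon)$.

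## 1 Introduction

A common way to train a classifier is to draw Gaussian weights, run stochastic gradient descent (SGD) with weight decay, and keep the best of several seeds. We ask how many seeds are needed to reach the global minimum when the data and the width are arbitrary.

Our starting point is the theorem of Gopalani, Jha and Mukherjee (2024), henceforth GJM. It states that $O(1/\epsilon)$ steps of SGD bring the expected regularized logistic loss of a depth 2 net within $\epsilon$ of its minimum. It comes with four restrictions.

1. The regularization must exceed a threshold $\lambda_c$.
2. The initial law must be close enough to a Gibbs measure of the loss. No way of sampling such a law is given.
3. The constants are unquantified functions of the loss, and hence of the width, the dimension and the data.
4. The proof passes through the diffusion of Shi, Su and Jordan (2023), in which the gradient noise is standard Gaussian. Mini-batch noise is bounded and can be degenerate.

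GJM list lower regularization, natural initializations and a direct analysis of SGD as open directions. We address all three, and remove the four restrictions by allowing restarts.

**Theorem 1.1 (Informal Statement of Theorem 3.2 and Corollary 3.3).** *Consider sigmoid or tanh nets with inputs and outer weights of norm at most one. For every $\lambda>0$ there are $c>0$ and $k=O(\lambda^{-2})$ such that the following holds for all widths, dimensions and data. Mini-batch SGD from standard Gaussian weights is $\epsilon$-optimal after $\tilde O(1/\epsilon)$ steps with probability at least $c\,\epsilon^{k/2}$. Hence the best of $\tilde O(\epsilon^{-k/2})$ runs is $\epsilon$-optimal in expectation.*

The restarts cannot be dropped. The success probability can be $O(\epsilon^{k/6})$ even when $\lambda>\lambda_c$ (Theorem 3.4). However, if each run holds $k$ suitable coordinates fixed, polylogarithmically many runs suffice. This gives the rate of GJM, up to logarithms, for every $\lambda>0$ and with constants independent of the size of the problem (Theorem 3.5).

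A ball around a minimizer has Gaussian mass that is exponentially small in the number of weights. The proof therefore needs a much larger set of good starting points.

**Lemma 1.2 (Informal Statement of Steps I and II in Section 5).** *Gradient descent converges geometrically to a global minimizer from a large part of a Lipschitz surface of codimension at most $k$. A tube of radius $\rho$ around this part has Gaussian mass at least $c\rho^k$, whatever the number of weights.*

**Organization.** Section 2 reviews earlier work and Section 3 states the results. Section 4 presents the tools for the main theorem, which is proved in Section 5. Section 6 lists open questions. Appendices A and B prove the supporting lemmas, and Appendices C and D prove Theorems 3.4 and 3.5.

## 2 Related Work

**Provable Training at Any Width via Isoperimetry.** The closest successor of GJM is Kumar, Jha and Mukherjee (2026), who bound the population risk of Langevin Monte Carlo on the same nets. They keep the threshold $\lambda_c$, and their rate depends on a Poincaré constant that is left unestimated. Sun et al. (2026) verify the underlying Villani condition for attention and LoRA losses at every $\lambda>0$. These works, like Raginsky, Rakhlin and Telgarsky (2017), rely on Gaussian noise in the dynamics. For Morse losses with several local minima, the resulting rate is exponentially small in the inverse temperature (Shi et al., 2023, Theorem 2).

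**Large Width and Contractive Regimes.** Kernel analyses (Ji and Telgarsky, 2020) and mean-field analyses (Chizat and Bach, 2018; Mei, Montanari and Nguyen, 2018) require large width. Tsipory et al. (2026) avoid isoperimetric constants for Langevin dynamics on the squared loss, but need a nondegenerate kernel and a width that grows with the sample size. Guillin, Nectoux and Stos (2026) study SGD itself, with a regularizer strong enough to make each step a contraction. Our results allow narrow nets and spurious local minima.

**Training by Random Restarts.** Jentzen and Welti (2020) analyze the best of many SGD runs, with a bound that needs exponentially many runs in the number of weights. Zhang, Lee, Wainwright and Jordan (2015) obtain a dimension-free number of rounds for norm-constrained nets and general Lipschitz losses. They use a data-dependent initialization, and their number of rounds is exponential in a power of $1/\epsilon$. We know of no earlier bound for arbitrary data that is both dimension-free and polynomial in $1/\epsilon$.

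**Sources of the Techniques.** Our surface is built by the classical Lyapunov–Perron method. Lee, Simchowitz, Jordan and Recht (2016) used stable manifolds to show that gradient descent avoids saddles. Our change of measure is a finite-dimensional, quantitative form of the formula of Ramer (1974). Searching only over a few nonconvex directions is an idea from indefinite quadratic programming (Vavasis, 1992). Minimizing a smooth function through an interpolant is also classical (Novak, 1988).

## 3 Setup and Main Results

Weight matrices carry the Frobenius norm $\|\cdot\|$. For linear maps on weight space, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm.

**Definition 1 (Constant Step-Size SGD on Depth 2 Nets).** Fix $a\in\mathbb R^p\setminus\{0\}$ and data $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $i\le n$, with $\|x_i\|\le1$. For $W\in\mathbb R^{p\times d}$ with rows $w_j$, and $\ell(z)=\log(1+e^{-z})$, put
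$$f_i(W)=\sum_{j=1}^p a_j\sigma(w_j^\top x_i),\qquad \tilde L_i=\ell(y_if_i),\qquad \tilde L(W)=\frac1n\sum_{i=1}^n\tilde L_i(W)+\frac\lambda2\|W\|^2 .$$
Let $\tilde L^*=\min\tilde L$. SGD with step size $s$ is the iteration
$$W^{t+1}=(1-s\lambda)W^t-\frac sb\sum_{i\in\mathcal B_t}\nabla\tilde L_i(W^t),$$
where $\mathcal B_t$ consists of $b$ fresh independent uniform indices. We write $b=\infty$ for full-batch gradient descent.

Inputs of norm at most $B_x$ reduce to this case by the substitution
$$(x,W,\lambda,s)\mapsto(x/B_x,\;B_xW,\;\lambda/B_x^2,\;sB_x^2).\tag{3.1}$$

**Definition 2 (Properties of the Activation).** We assume $\sigma\in C^3(\mathbb R)$, $|\sigma'|\le M_D$ and $|\sigma''|\le M_D'$.

This includes every activation allowed by GJM, as well as SoftPlus. In this notation their threshold is $\lambda_c=M_D^2\|a\|_2^2/2$.

**Definition 3 (Scale and Index).** A *scale* is any $\Lambda\ge2$ with $\|a\|_2\le\Lambda$ and $\|a\|_2/\lambda\le\Lambda$. If $\sigma-\sigma(0)$ is not odd, we also require $|\sum_ja_j|\le\Lambda$. Let $\nu_1,\dots,\nu_d$ be the eigenvalues of $\Sigma=\frac1n\sum_ix_ix_i^\top$. The *index* is
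$$k=\#\{(j,m):\ M_D'|a_j|\nu_m>\lambda/2\}.$$

Every instance has a scale, and the condition on $\sum_ja_j$ is void for sigmoid and tanh. **Throughout, $c$ and $C$ denote positive constants that depend only on $\sigma$ and $\Lambda$.** They may change from line to line.

We normalize the loss by setting
$$F_i=\tilde L_i/\lambda,\qquad F=\frac1n\sum_iF_i,\qquad J=\tilde L/\lambda=F+\tfrac12\|\cdot\|^2,\qquad J^*=\min J .$$

**Lemma 3.1.** *Let $G=M_D\Lambda$, $\beta=M_D^2\Lambda^2/4+M_D'\Lambda$ and $A=\lambda^{-1}M_D'\operatorname{diag}(|a_j|)\otimes\Sigma$. At every point,*
$$\|\nabla F_i\|\le G,\qquad\|\nabla^2F\|_{HS}\le\beta,\qquad\nabla^2J\succeq I-A .$$
*In particular, $\nabla^2J$ has at most $k$ eigenvalues below $1/2$. Moreover $k\le4(M_D'\|a\|_2/\lambda)^2\le C$, and every minimizer of $J$ has norm at most $G$.*

**Theorem 3.2 (SGD from Gaussian Weights, for Any Regularization, Width and Data).** *There are $c,C>0$, depending only on $\sigma$ and $\Lambda$, with the following property. Let $W^*$ be any global minimizer, and let $k_*\le k$ be the number of eigenvalues of $\nabla^2J(W^*)$ below $1/\Lambda$. Let $W^0$ have independent $\mathcal N(0,\tau^2)$ entries, with $\tau\in[1/\Lambda,\Lambda]$. If $\epsilon\in(0,1/2]$ and*
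$$s\lambda\le c,\qquad s\lambda N\ge C\log(pd/\epsilon),\qquad(s\lambda)^2N\le c\,b\,\epsilon,\tag{3.2}$$
*then*
$$\mathbb P\big(\tilde L(W^N)-\tilde L^*\le\lambda\epsilon\big)\ \ge\ c\,\epsilon^{k_*/2}\ \ge\ c\,\epsilon^{k/2}.$$

**Corollary 3.3 (Global Convergence in Expectation).** *In the same setting, make at least $C\epsilon^{-k_*/2}\log(1/\epsilon)$ independent runs, and let $\widehat W$ be the final iterate of smallest loss. Then*
$$\mathbb E\,\tilde L(\widehat W)-\tilde L^*\le3\lambda\epsilon .$$

Three remarks explain these guarantees.

*Firstly,* for $b=1$ condition (3.2) is met with $s\lambda\asymp\epsilon/\log(pd/\epsilon)$ and $N\asymp\epsilon^{-1}\log^2(pd/\epsilon)$. For full batches, $N\asymp\log(pd/\epsilon)$ suffices. The size of the net enters the step count only through these logarithms, and it does not enter the number of runs.

*Secondly,* suppose some global minimizer has a nonsingular Hessian. Then $k_*=0$ once $\Lambda$ is large enough, and $O(\log(1/\epsilon))$ runs suffice. The total is then $\tilde O(1/\epsilon)$ steps of unmodified SGD, however many spurious minima there are.

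*Thirdly,* for the sigmoid Lemma 3.1 gives $k\le\|a\|_2^2/(27\lambda^2)$. The index is smaller when $a$ or the spectrum of $\Sigma$ is spread out, and $k=0$ implies strong convexity. The constants in our proof grow very quickly with $\Lambda$. We do not claim bounds that are polynomial in $1/\lambda$.

### 3.1 The Number of Restarts Has the Right Exponent

**Theorem 3.4.** *Let $\sigma$ be the sigmoid. There is an absolute constant $C_0$ with the following property. For every $k\ge1$ and $\epsilon\in(0,1/C_0]$ there is an instance of index $k$ with*
$$d=1,\qquad p=k,\qquad\|a\|_2\le1,\qquad\|a\|_2/\lambda\le C_0\sqrt k,\qquad\lambda>\lambda_c,$$
*on which SGD from $\mathcal N(0,\tau^2I)$, with any $s\lambda\le1/C_0$ and $(s\lambda)^2N\le b\epsilon$, satisfies*
$$\mathbb P\Big(\min_{t\le N}\tilde L(W^t)-\tilde L^*\le\lambda\epsilon\Big)\le\Big(\frac{C_0\epsilon^{1/6}}\tau\Big)^k+2k\exp\big(-\epsilon^{-2/3}/C_0\big).$$

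These instances have a scale independent of $\epsilon$. So under the schedules (3.2), the worst-case exponent lies between $k/6$ and $k/2$, and its order $\|a\|_2^2/\lambda^2$ is sharp.

Now fix one such instance for which the bound is below $1/2$. A single Gaussian-initialized run of $O(1/\epsilon')$ steps of size $O(\epsilon')$ then has expected excess loss at least $\lambda\epsilon/2$ as $\epsilon'\to0$. Thus the single-run conclusion of GJM does not extend to Gaussian initialization, even above their threshold.

### 3.2 A Total of $\tilde O(1/\epsilon)$ Steps for Analytic Gates

Let $\mathcal U_0$ be the span of the $k$ eigenvectors of $A$ with eigenvalue above $1/2$. It is determined by $a$ and the leading eigenvectors of $\Sigma$. A *pinned run* at $u\in\mathcal U_0$ is SGD started at $u$, with each update projected onto $\mathcal U_0^\perp$.

**Theorem 3.5.** *Suppose that $\sigma$ extends holomorphically, with bounded derivative, to a strip around the real axis, as sigmoid, tanh and SoftPlus do. For every $\lambda>0$ and $\epsilon\in(0,1/2]$, the procedure of Appendix D returns $\widehat W$ with*
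$$\mathbb E\,\tilde L(\widehat W)-\tilde L^*\le\lambda\epsilon .$$
*It makes at most $C\log^k(1/\epsilon)$ pinned runs and evaluations of $\tilde L$. The total number of steps is at most $C\epsilon^{-1}\log^{3k+1}(1/\epsilon)$ for $b=1$, and at most $C\log^{k+1}(1/\epsilon)$ for full batches.*

Apart from computing $\mathcal U_0$, the remaining work is polylogarithmic in $1/\epsilon$ and does not touch the data.

## 4 Overview of the Method

Put $h=s\lambda$ and $q=1-h$, and assume from now on that $h\le1/(4+4\beta)$. Then SGD reads
$$W^{t+1}=\Phi(W^t)-h\zeta^t,\qquad\Phi(W)=W-h\nabla J(W)=qW-h\nabla F(W).\tag{4.1}$$
Given the past, $\zeta^t$ has mean zero and second moment at most $G^2/b$. Also $\|\nabla F(W^t)+\zeta^t\|\le G$.

The iterate $W^t$ is thus within distance $G$ of $q^tW^0$. Although $W^0$ has norm of order $\sqrt{pd}$, our first tool says that a typical Gaussian direction affects $F$ like a vector of bounded norm.

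In this section $\mathcal U$ is any subspace of weight space of dimension $k_*\le k$, and $\mathcal V=\mathcal U^\perp$. The orthogonal projections onto them are $P$ and $Q$. We write $\gamma,\gamma_{\mathcal U},\gamma_{\mathcal V}$ for the standard Gaussian measures.

**Lemma 4.1.** *Let $W^*$ be a minimizer. There are a constant $C_1$ and a closed set $V\subset\mathcal V$ with $\gamma_{\mathcal V}(V)\ge3/4$ such that, for all $v\in V$, $\alpha\in[0,1]$ and all matrices $X,Z$,*

1. *$\|v\|^2\le C_1pd$;*
2. *$\|\nabla F(X+\alpha v)-\nabla F(X)\|\le C_1\alpha(1+\|X\|)$;*
3. *$\|\nabla^2F(W^*+\alpha v+Z)-\nabla^2F(W^*)\|\le C_1(\alpha+\|Z\|)$.*

The second tool moves Gaussian mass through nonlinear maps without a loss that depends on the dimension.

**Definition 4 (Tame Maps).** A bi-Lipschitz bijection $T$ of weight space is *$\Gamma$-tame* if both $S=T$ and $S=T^{-1}$ satisfy $\|S(z)-z\|\le\Gamma$ everywhere and $\|DS-I\|_{HS}\le\Gamma$ almost everywhere.

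Such a map and its inverse are $(1+\Gamma)$-Lipschitz. By the chain rule, composing a $\Gamma_1$-tame map with a $\Gamma_2$-tame map gives a $\Gamma$-tame map, where $1+\Gamma=(1+\Gamma_1)(1+\Gamma_2)$.

**Lemma 4.2.** *Let $T$ be $\Gamma$-tame, let $V\subset\mathcal V$ be closed with $\gamma_{\mathcal V}(V)\ge3/4$, and let $\rho\in(0,1]$. Then*
$$\gamma\big(\{T(u+v):\ u\in\mathcal U,\ \|u\|\le\rho,\ v\in V\}\big)\ge c'\rho^{k_*},$$
*where $c'>0$ depends only on $\Gamma$ and $k$.*

We use Lemma 4.1 to construct trajectories that converge to $W^*$, and Lemma 4.2 to bound the chance of starting near one. Along these trajectories the negative curvature is summable in time, which lets SGD follow them.

## 5 Proof of Theorem 3.2

Let $K=\nabla^2F(W^*)$ and $H=I+K$. Since $W^*$ is a minimizer, $H\succeq0$ and $\nabla F(W^*)=-W^*$. Let $\mathcal U$ be the span of the $k_*$ eigenvectors of $H$ with eigenvalue below $1/\Lambda$, and take $V$ from Lemma 4.1. Put $\mu=1-h/\Lambda$. Then $\mu\ge1/2$ and $q\le\mu^2$.

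### Step I: Trajectories That Converge to $W^*$

We claim that there is a constant $r_0\in(0,1]$ with the following property. For each $r\in(0,r_0]$ there is a map $\psi:\mathcal V\to\mathcal U$, bounded by $C$ and $C$-Lipschitz, such that for all $v\in V$ and $t\ge0$,
$$\Phi^t\big(W^*+r(v+\psi(v))\big)=W^*+rq^tv+Z_t,\qquad\|Z_t\|\le C\mu^t .\tag{5.1}$$

Let $M=I-hH$. A sequence $W^*+rq^tv+Z_t$ is an orbit of $\Phi$ exactly when
$$Z_{t+1}=MZ_t-h\mathcal R_t(v,Z_t),\tag{5.2}$$
where
$$\mathcal R_t(v,Z)=\nabla F(W^*+rq^tv+Z)-\nabla F(W^*)-KZ .$$
Put $C_2=C_1(1+G)$ and $\omega=4\Lambda C_2r$. For $v,v'\in V$ and $\|Z\|,\|Z'\|\le\omega\mu^t$, Lemmas 4.1 and 3.1 give
$$\begin{aligned}\|\mathcal R_t(v,0)\|&\le C_2r\mu^{2t},\\ \|\mathcal R_t(v,Z)-\mathcal R_t(v,Z')\|&\le C_1(r+\omega)\mu^t\|Z-Z'\|,\\ \|\mathcal R_t(v,Z)-\mathcal R_t(v',Z)\|&\le\beta r\mu^{2t}\|v-v'\|.\end{aligned}\tag{5.3}$$

For a sequence $e=(e_m)_{m\ge0}$ define
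$$(\mathcal Ge)_t=-h\sum_{m<t}M^{t-1-m}Qe_m+h\sum_{m\ge t}M^{t-1-m}Pe_m .$$
The spectrum of $M$ lies in $(0,\mu]$ on $\mathcal V$ and in $(\mu,1]$ on $\mathcal U$. So in both sums the operator applied to $e_m$ has norm at most $\mu^{t-1-m}$. If $\|e_m\|\le\mu^{2m}$ for all $m$, it follows that
$$\|(\mathcal Ge)_t\|\le h\mu^{t-1}\sum_{m\ge0}\mu^m\le2\Lambda\mu^t .\tag{5.4}$$
From the definition, $(\mathcal Ge)_{t+1}=M(\mathcal Ge)_t-he_t$ and $(\mathcal Ge)_0\in\mathcal U$.

Give sequences the norm $\sup_t\mu^{-t}\|Z_t\|$, and consider the map $Z\mapsto\mathcal G\big((\mathcal R_t(v,Z_t))_t\big)$ on the closed ball of radius $\omega$. By (5.3) and (5.4), the image of zero has norm at most $\omega/2$. The Lipschitz constant is at most $2\Lambda C_1(r+\omega)$, which is at most $1/2$ for a suitable $r_0$. The map therefore has a unique fixed point in the ball, and this fixed point solves (5.2).

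By the last line of (5.3), the fixed point is a $4\Lambda\beta r$-Lipschitz function of $v$. Set $\psi(v)=Z_0/r$ on $V$. Extend $\psi$ to $\mathcal V$ with the same Lipschitz constant by Kirszbraun's theorem, and project its values onto the ball of radius $4\Lambda C_2$ in $\mathcal U$. This proves the claim.

### Step II: The Chance of Starting Near Such a Trajectory

Let $t_0\ge0$ be the first time at which $r:=\tau q^{t_0}\le r_0$. Then $r\ge\min(1/\Lambda,r_0/2)$. Hence $\mu^{t_0}\ge q^{t_0}\ge c$ and $ht_0\le C$.

For $t<t_0$ define
$$\Psi_t(z)=z-\frac h{\tau q^{t+1}}\nabla F(\tau q^tz),\qquad\text{so that}\qquad\Phi(\tau q^tz)=\tau q^{t+1}\Psi_t(z).$$
Lemma 3.1 gives $\|\Psi_t(z)-z\|\le hG/r$ and $\|D\Psi_t-I\|_{HS}\le2h\beta\le1/2$. Thus $\Psi_t$ is a diffeomorphism. The identity $(I+B)^{-1}-I=-(I+B)^{-1}B$ shows that it is $Ch$-tame. As $ht_0\le C$, the composition $\Psi=\Psi_{t_0-1}\circ\dots\circ\Psi_0$ is $C$-tame.

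The shear $z\mapsto z+\psi(Qz)$ has inverse $z\mapsto z-\psi(Qz)$. It is $C$-tame because $D\psi$ has rank at most $k$. Therefore
$$T(z)=\Psi^{-1}\big(W^*/r+z+\psi(Qz)\big)$$
is $C$-tame, and
$$\Phi^{t_0}(\tau T(z))=W^*+r(z+\psi(Qz)).\tag{5.5}$$

Let $\rho\in(0,1]$, to be chosen below. By Lemma 4.2, with probability at least $c\rho^{k_*}$,
$$W^0=\tau T(u+v)\quad\text{for some }v\in V\text{ and }u\in\mathcal U\text{ with }\|u\|\le\rho .\tag{5.6}$$
Fix such a $W^0$. From now on only the mini-batches are random.

### Step III: SGD Follows the Trajectory

Let $\overline W^t=\Phi^t(\tau T(v))$ and $E^t=W^t-\overline W^t$. Then $\|E^0\|\le C\rho$. By (5.1) and (5.5),
$$\|\overline W^t-W^*-\tau q^tv\|\le C\mu^t\qquad(t\ge t_0).\tag{5.7}$$
For all $t\ge0$ and all matrices $E$,
$$-C(\mu^t+\|E\|)\,I\preceq\nabla^2J(\overline W^t+E)\preceq(1+\beta)I .$$
For $t\ge t_0$ the lower bound follows from (5.7), Lemma 4.1(3) and $H\succeq0$. For $t<t_0$ it follows from $\mu^t\ge c$ and Lemma 3.1. Integrating along a segment gives
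$$\|\Phi(\overline W^t+E)-\Phi(\overline W^t)\|\le\big(1+Ch(\mu^t+\|E\|)\big)\|E\|.\tag{5.8}$$

Let $\eta\in(0,1/2]$ be a parameter; the constants below do not depend on it. Put
$$t_1=t_0+\lceil(\Lambda/h)\log(1/\eta)\rceil ,$$
and suppose $N\ge t_1$. Then $\mu^{t_1}\le\eta$ and $h\sum_{t<t_1}(\mu^t+\eta)\le C$.

Let $\vartheta$ be the first time at which $\|E^t\|>\eta$, and let $m_t=\mathbb E\|E^{t\wedge\vartheta}\|^2$. The noise is centered, so (5.8) gives
$$m_{t+1}\le\big(1+Ch(\mu^t+\eta)\big)^2m_t+h^2G^2/b .$$
Hence $m_{t_1}\le C(\rho^2+h^2N/b)$. Take $\rho=c_1\eta$, and suppose $h^2N/b\le c_1^2\eta^2$, where the constant $c_1\le1$ is so small that $m_{t_1}\le\eta^2/2$. Markov's inequality gives $\mathbb P(\vartheta\le t_1)\le1/2$. So
$$\mathbb P\big(\|E^{t_1}\|\le\eta\big)\ge1/2 .\tag{5.9}$$

### Step IV: The Rest of the Initialization Decays

Condition on a history up to time $t_1$ with $\|E^{t_1}\|\le\eta$. The term $\tau q^tv$ may still have large norm, so we follow $X^t=W^t-\tau q^tv$.

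By (5.7), $\|X^{t_1}-W^*\|\le C\eta$, and so $J(X^{t_1})-J^*\le C\eta^2$. The recursion
$$X^{t+1}=qX^t-h\big(\nabla F(W^t)+\zeta^t\big)$$
shows that $\|X^t\|\le\max(\|X^{t_1}\|,G)\le C$ for $t\ge t_1$. It can be rewritten as
$$X^{t+1}=X^t-h\big(\nabla J(X^t)+e_t+\zeta^t\big),\qquad e_t=\nabla F(X^t+\tau q^tv)-\nabla F(X^t).$$
Lemma 4.1(2) gives $\|e_t\|\le Cq^t$.

The function $J$ is $(1+\beta)$-smooth and $h(1+\beta)\le1$. Writing $g=\nabla J(X^t)$ and $\mathbb E_t$ for expectation given the past, we obtain
$$\begin{aligned}\mathbb E_tJ(X^{t+1})&\le J(X^t)-h\langle g,g+e_t\rangle+\tfrac h2\|g+e_t\|^2+Ch^2/b\\&\le J(X^t)+\tfrac h2\|e_t\|^2+Ch^2/b .\end{aligned}$$
Since $h\sum_{t\ge t_1}q^{2t}\le q^{2t_1}\le\eta^2$, summing yields $\mathbb EJ(X^N)-J^*\le C\eta^2$.

Smoothness also gives $\|\nabla J\|^2\le2(1+\beta)(J-J^*)$, and therefore
$$J(X+Y)-J^*\le2\big(J(X)-J^*\big)+(1+\beta)\|Y\|^2 .$$
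If $\|\tau q^Nv\|\le\eta$, we conclude that $\mathbb EJ(W^N)-J^*\le C_3\eta^2$ for a constant $C_3\ge1$.

Now set $\eta^2=\epsilon/(2C_3)$. We have assumed that $N\ge t_1$, that $h^2N/b\le c_1^2\eta^2$ and that $\|\tau q^Nv\|\le\eta$. By Lemma 4.1(1), all three follow from (3.2) with suitable constants. Markov's inequality gives $J(W^N)-J^*\le\epsilon$ with conditional probability at least $1/2$. Together with (5.6) and (5.9), the success probability is at least $\frac14c\rho^{k_*}\ge c\,\epsilon^{k_*/2}$. ∎

**Proof of Corollary 3.3.** Every run satisfies $\|W^N-q^NW^0\|\le G$. Hence
$$J(W^N)-J^*\le\tfrac{1+\beta}2\|W^N-W^*\|^2\le C_4+C_4q^{2N}\|W^0\|^2 .$$
The last term has mean at most $\epsilon$ when the constant $C$ in (3.2) is large enough. By Theorem 3.2, the stated number of runs makes the probability that all of them fail at most $\epsilon/C_4$. On that event, bound the best run by the first. This gives $\mathbb EJ(\widehat W)-J^*\le3\epsilon$. ∎

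## 6 Conclusion

With weight decay, the number of restarts that SGD needs on a depth 2 net is controlled by the index $k$ and the scale $\Lambda$. It does not grow with the number of weights or of data points, and no regularization threshold is needed.

Three questions remain. The first is the exact worst-case exponent, between $k/6$ and $k/2$. The second is the true dependence of the constants on $\Lambda$. The third is whether the argument extends to trained outer weights or to deeper nets, where the gradient of the data term is no longer bounded.

## Appendix A: Dimension-Free Bounds on the Derivatives of the Loss

**Proof of Lemma 3.1.** Let
$$g_i=\nabla f_i=\big(a_j\sigma'(w_j^\top x_i)x_i\big)_j,\qquad D_i=\nabla^2f_i=\operatorname{diag}\big(a_j\sigma''(w_j^\top x_i)\big)\otimes x_ix_i^\top .$$
Then $\|g_i\|\le M_D\|a\|_2$ and $\|D_i\|_{HS}\le M_D'\|a\|_2$. Moreover,
$$\lambda\nabla F_i=y_i\ell'(y_if_i)g_i,\qquad\lambda\nabla^2F_i=\ell''(y_if_i)g_ig_i^\top+y_i\ell'(y_if_i)D_i .\tag{A.1}$$
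The three displayed bounds of the lemma follow from $|\ell'|\le1$ and $0\le\ell''\le1/4$.

The matrix $A$ has exactly $k$ eigenvalues above $1/2$, so the min–max principle gives the claim about $\nabla^2J$. Since $\|\Sigma\|_{HS}\le\operatorname{tr}\Sigma\le1$, we have $k/4\le\|A\|_{HS}^2\le(M_D'\|a\|_2/\lambda)^2$. Finally, a minimizer satisfies $W^*=-\nabla F(W^*)$. ∎

**Proof of Lemma 4.1.** Let $\xi\sim\gamma$ have rows $\xi_j$, and put $\xi_{ij}=\xi_j^\top x_i$. For fixed $i$ these are i.i.d. centered Gaussians of variance at most one. Define
$$R_i=\Big(\sum_j\frac{a_j^2}{\|a\|_2^2}\xi_{ij}^2\Big)^{1/2},\qquad\chi_i(\alpha)=f_i(\alpha\xi),\qquad S_i=|\chi_i'(0)|+\int_0^1|\chi_i''(\alpha)|\,d\alpha .$$
Then $\mathbb ER_i\le1$ and $|\chi_i(\alpha)-\chi_i(0)|\le\alpha S_i$.

The variable $\chi_i'(0)=\sigma'(0)\sum_ja_j\xi_{ij}$ has second moment at most $M_D^2\Lambda^2$. The variable $\chi_i''(\alpha)=\sum_ja_j\xi_{ij}^2\sigma''(\alpha\xi_{ij})$ has variance at most $3(M_D'\Lambda)^2$ and mean
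$$\Big(\sum_ja_j\Big)\,\mathbb E\big[\xi_{i1}^2\sigma''(\alpha\xi_{i1})\big].$$
This mean vanishes if $\sigma-\sigma(0)$ is odd. Otherwise its absolute value is at most $M_D'\Lambda$. So $\Xi=\frac1n\sum_i(R_i+S_i)$ satisfies $\mathbb E\,\Xi\le C$.

*The gradient.* We have $|\sigma(z+z')-\sigma(z)-\sigma(z')+\sigma(0)|\le M_D'|z||z'|$. This and the Cauchy–Schwarz inequality give
$$|f_i(X+\alpha\xi)-f_i(X)|\le\alpha S_i+\alpha M_D'\|a\|_2R_i\|X\|.\tag{A.2}$$
Also $\|g_i(X+\alpha\xi)-g_i(X)\|\le\alpha M_D'\|a\|_2R_i$. By (A.1),
$$\|\nabla F(X+\alpha\xi)-\nabla F(X)\|\le C\alpha\,\Xi\,(1+\|X\|).\tag{A.3}$$

*The Hessian.* The pre-activations at $W^*$ lie in $[-G,G]$. Since $\sigma''$ is bounded and locally Lipschitz, $|\sigma''(z)-\sigma''(z^*)|\le C|z-z^*|$ for all $z\in\mathbb R$ and $|z^*|\le G$. For $W=W^*+\alpha\xi+Z$, this and (A.2) give
$$\begin{aligned}|f_i(W)-f_i(W^*)|&\le C\big(\alpha(R_i+S_i)+\|Z\|\big),\\ \|g_i(W)-g_i(W^*)\|+\|D_i(W)-D_i(W^*)\|_{HS}&\le C\|a\|_2\big(\alpha R_i+\|Z\|\big).\end{aligned}$$
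The functions $\ell'$ and $\ell''$ are bounded and Lipschitz, so (A.1) yields
$$\|\nabla^2F(W)-\nabla^2F(W^*)\|\le C(\alpha\,\Xi+\|Z\|).\tag{A.4}$$

By Markov's inequality, with probability at least $3/4$ we have $\Xi\le C$, $\|P\xi\|^2\le12k$ and $\|\xi\|^2\le12pd$. On this event $v=\xi-P\xi$ has properties 1–3 for a suitable $C_1$. For property 2, combine (A.3) with the $\beta$-Lipschitz continuity of $\nabla F$. For property 3, apply (A.4) with $Z-\alpha P\xi$ in place of $Z$. Let $V$ be the closed set of all $v\in\mathcal V$ with these three properties. ∎

## Appendix B: Gaussian Mass Under Tame Maps

We use one standard inequality (Nualart, 2006, Proposition 1.3.1). If $Y$ is a Lipschitz vector field on a Euclidean space and $v$ is standard Gaussian, then
$$\mathbb E\big(\langle v,Y(v)\rangle-\operatorname{div}Y(v)\big)^2\le\mathbb E\|Y\|^2+\mathbb E\|DY\|_{HS}^2 .\tag{B.1}$$

**Proof of Lemma 4.2.** In this proof constants depend only on $\Gamma$ and $k$. Write $T(z)=z+Y(z)$ and $B=DY$. Let $S=\{u+v:u\in\mathcal U,\ \|u\|\le\rho,\ v\in V\}$. Changing variables gives
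$$\gamma(T(S))=\int_S|\det(I+B)|\,\exp\big(-\langle z,Y\rangle-\tfrac12\|Y\|^2\big)\,d\gamma(z).$$

Let $E=B+B^\top+B^\top B$. The eigenvalues of $I+E=(I+B)^\top(I+B)$ are at least $(1+\Gamma)^{-2}$, and $\|E\|_{HS}\le2\Gamma+\Gamma^2$. We have $\log(1+x)\ge x-Cx^2$ whenever $1+x\ge(1+\Gamma)^{-2}$. Hence
$$\log|\det(I+B)|=\tfrac12\log\det(I+E)\ge\tfrac12\operatorname{tr}E-C\ge\operatorname{tr}B-C .$$
The integrand is therefore at least $c\exp(\operatorname{tr}B-\langle z,Y\rangle)$.

At $z=u+v\in S$, the part of this exponent belonging to $\mathcal U$ is $\operatorname{tr}(PB)-\langle u,Y\rangle\ge-(\sqrt k+1)\Gamma$. The remaining part is $-\delta_u(v)$, where
$$\delta_u(v)=\langle v,QY(u+v)\rangle-\operatorname{div}_vQY(u+v).$$
For almost every $u$, (B.1) gives $\mathbb E\,\delta_u^2\le2\Gamma^2$. So $|\delta_u|\le3\Gamma$ on a set of measure at least $3/4$, and this set meets $V$ in measure at least $1/2$. By Fubini's theorem,
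$$\gamma(T(S))\ge c\,\gamma_{\mathcal U}(\|u\|\le\rho)\ge c'\rho^{k_*}.\qquad∎$$

## Appendix C: Proof of Theorem 3.4

We build an instance in which each neuron sees three nearby wells, with the deepest in the middle. All constants in this appendix are absolute. Put $\delta=\epsilon^{1/6}$.

### Step I: Approximation by Sigmoids

Let $\mathcal S$ be the linear span of the functions $w\mapsto\sigma(-mw)$, $m=1,2,\dots$. Each element of $\mathcal S$ is bounded on $\mathbb R$, as are its derivatives. We claim that every smooth function with compact support in $(2,\infty)$ is a limit of elements of $\mathcal S$ in the norm of $C^7[2,\infty)$.

With $z=e^{-w}$ we have $\sigma(-mw)=z^m/(1+z^m)$. Consider the Banach space of series $\sum_{m\ge1}c_mz^m$ with norm $\sum_m|c_m|3^{-m}$. The linear map $z^m\mapsto z^m/(1+z^m)$ differs from the identity by an operator of norm at most
$$\sup_{m\ge1}\frac{3^{-m}}{1-3^{-m}}=\frac12 .$$
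It is therefore invertible, and $\mathcal S$ is dense in this space.

Convergence in this norm implies convergence of all derivatives on $[0,e^{-2}]$, because $e^{-2}<1/3$. By the Weierstrass theorem, our target function is a $C^7[0,e^{-2}]$ limit of polynomials in $z$ without constant term. The claim follows because $\partial_w=-z\partial_z$.

In particular, the Taylor polynomials of degree six at $w=5$ of the elements of $\mathcal S$ form a dense subspace of $\mathbb R^7$, and hence all of it. Fix $e_0,\dots,e_6\in\mathcal S$ with $e_j(5+x)=x^j+O(x^7)$.

### Step II: A Potential with Three Wells

Choose a smooth function $U_*$ that equals $(w-5)^6$ on $[4,6]$, equals $w^2/2$ outside $[3,7]$, and is at least $1$ on $[2,\infty)\setminus[4,6]$. Given $\iota>0$, choose $g\in\mathcal S$ within $\iota$ of $U_*-w^2/2$ in $C^7[2,\infty)$.

The positive function $e^{3m}\sigma(-mw)$ tends to $+\infty$ uniformly on $(-\infty,2]$ as $m\to\infty$, and tends to zero in $C^7[4,6]$. So for large $m$ the function
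$$w^2/2+g(w)+e^{3m}\sigma(-mw)$$
is at least $1-\iota$ outside $[4,6]$, and is within $2\iota$ of $(w-5)^6$ in $C^7[4,6]$.

Correct its Taylor polynomial at $5$ by adding a combination of the $e_j$ with coefficients $O(\iota)$. For a small fixed $\iota$, this gives $U_0\in w^2/2+\mathcal S$ with two properties:

- $U_0\ge1/2$ outside $[4,6]$;
- $U_0(5+x)-x^6$ is $O(x^7)$ at zero, and its seventh derivative is at most $1/2$ in absolute value on $[-1,1]$.

Define
$$U_\delta=U_0-\tfrac92\delta^2e_4+6\delta^4e_2,\qquad\Pi(y)=y^6-\tfrac92y^4+6y^2 .$$
For small $\delta$ we have $U_\delta\ge1/4$ outside $[4,6]$. For $|x|\le1$, Taylor's theorem gives
$$|U_\delta(5+x)-\delta^6\Pi(x/\delta)|\le\frac{|x|^7}{7!},\qquad|U_\delta'(5+x)-\delta^5\Pi'(x/\delta)|\le\frac{x^6}{6!}.$$

Completing a square shows that $\Pi(y)\ge\frac5{32}y^6$. Also $\Pi'(y)=6y(y^2-1)(y^2-2)$. Hence $\Pi\ge2$ for $|y|\ge1$, and $\operatorname{sign}(y)\Pi'(y)\le-1$ for $1.1\le|y|\le1.3$. For small $\delta$ we conclude that
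$$U_\delta\ge0=U_\delta(5),\qquad U_\delta(5+x)\ge1.9\,\delta^6\quad\text{for }|x|\ge\delta,\tag{C.1}$$
$$\operatorname{sign}(x)\,U_\delta'(5+x)\le-\delta^5/2\quad\text{for }1.1\delta\le|x|\le1.3\delta .\tag{C.2}$$

### Step III: The Instance

Write $U_\delta(w)=w^2/2+\sum_{m\le B}c_m\sigma(-mw)$, with $\sum_m|c_m|<K_0$. Here $B$ and $K_0$ are absolute constants. We work with inputs of norm at most $B$ and apply (3.1) at the end.

Take $d=1$, $p=k$ and $a_j=2K_0\lambda$. For each $m$, let $\lfloor n|c_m|/K_0\rfloor$ of the data points equal $(-m,-\operatorname{sign}c_m)$. Let the remaining points equal $(0,1)$.

We have $\ell(z)=\log2-z/2+O(z^2)$ and $\ell'(z)=-1/2+O(|z|)$. So for $n$ large and $\lambda$ small,
$$J(W)=\text{const}+\sum_{j=1}^kU_\delta(w_j)+\mathcal E(W),\qquad|\mathcal E|\le\frac{\delta^6}{10},\quad|\partial_j\mathcal E|\le\frac{\delta^5}2,\tag{C.3}$$
uniformly in $W$.

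Since $\|a\|_2=2K_0\lambda\sqrt k$, a small $\lambda$ also gives $\|a\|_2\le1$ and $\lambda>B^2\|a\|_2^2/32=\lambda_c$. The matrix $A$ is a multiple of the identity, so the index is $0$ or $k$. By (C.2) and (C.3), $J$ is not strongly convex, so the index is $k$.

By (C.1) and (C.3), $J(W)-J^*\le\delta^6$ is possible only if $|w_j-5|<\delta$ for every $j$.

### Step IV: SGD Does Not Enter the Middle Well

For each $j$, the process $h\sum_{m<t}\zeta_j^m$, $t\le N$, is built from $Nb$ martingale differences of size at most $Ch/b$. It is zero for full batches. We have $h^2N/b\le\delta^6$. By the maximal Azuma–Hoeffding inequality, all $k$ processes stay within $\delta/20$ of zero, except with probability $2k\exp(-c\delta^{-4})$. Assume that they do.

For $h$ below an absolute constant, the map $w\mapsto w-hU_\delta'(w)$ is nondecreasing. With (C.2) and (C.3), this shows that
$$w_j^t\ge5+1.1\delta\quad\Longrightarrow\quad w_j^{t+1}\ge\min(w_j^t,\,5+1.3\delta)-h\zeta_j^t .$$
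Suppose $w_j^0\ge5+1.3\delta$. Sum this inequality from the most recent time at which $w_j\ge5+1.3\delta$. By induction, $w_j^t\ge5+1.2\delta$ for all $t\le N$. The same argument applies to the left of $5$.

Success therefore requires every coordinate to start within $1.3\delta$ of $5$. In the present coordinates the initial standard deviation is $\tau/B$, so this has probability at most $(2B\delta/\tau)^k$.

Finally, (3.1) preserves $h$, the index, the ratio $\lambda/\lambda_c$ and the values of the loss. It multiplies $\|a\|_2/\lambda$ by $B^2$, and it only lowers the target $\lambda\epsilon$. ∎

## Appendix D: Proof of Theorem 3.5

Identify $\mathcal U_0$ with $\mathbb R^k$, and let $Q$ be the projection onto $\mathcal U_0^\perp$. By Lemma 3.1, the function $v\mapsto J(u+v)$ on $\mathcal U_0^\perp$ has Hessian between $\frac12I$ and $(1+\beta)I$. Let $v(u)$ be its minimizer and $\varphi(u)$ its minimum. Stationarity gives $\|v(u)\|\le G$. Also, $\varphi$ attains the value $J^*$ in $[-G,G]^k$.

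### Step I: One Pinned Run

A pinned run $u+v^t$ satisfies
$$\mathbb E\|v^{t+1}-v(u)\|^2\le(1-h/2)^2\,\mathbb E\|v^t-v(u)\|^2+h^2G^2/b .$$
Its error $J(u+v^N)-\varphi(u)$ is nonnegative and has mean at most $C(e^{-hN}+h/b)$. For $b=1$, mean error $\eta$ is reached with $h=c\eta$ in $C\eta^{-1}\log(1/\eta)$ steps. For full batches it is reached with $h=c$ in $C\log(1/\eta)$ steps. If $k=0$, a single run proves the theorem.

### Step II: The Function $\varphi$ Is Analytic, with Dimension-Free Bounds

Let $W$ be complex with $\|\operatorname{Im}W\|<c$. For small $c$, all pre-activations lie in the strip of $\sigma$, and
$$|\operatorname{Im}f_i(W)|\le C\|a\|_2\|\operatorname{Im}W\|<1 .$$
On $|\operatorname{Im}z|<1$ the function $\ell$ is holomorphic and $|\ell'|\le1$. So $F$ is holomorphic on this tube, and $\|\nabla F\|\le C$ there by (A.1). Cauchy's estimates along complex lines show that $\nabla^2F$ is bounded by $C$ and $C$-Lipschitz on the tube of half the width.

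Fix a real $u_0\in[-G-1,G+1]^k$ and put $W_0=u_0+v(u_0)$. Let $H_0$ be the restriction of $Q\nabla^2J(W_0)$ to $\mathcal U_0^\perp$, so that $\|H_0^{-1}\|\le2$. For $z\in\mathbb C^k$ with $\|z\|\le c_3$, consider the map
$$y\mapsto y-H_0^{-1}Q\nabla J(W_0+z+y)$$
on the ball $\|y\|\le c_2$ in the complexification of $\mathcal U_0^\perp$. Its derivative has norm at most $C(c_2+c_3)$, and its value at zero has norm at most $Cc_3$. Choose $c_2$ small, and then $c_3\le1$ smaller still. The map is then a $\frac12$-contraction of the ball.

Its fixed point $y(z)$ is a uniform limit of holomorphic iterates, so it is holomorphic. For real $z$ it equals $v(u_0+z)-v(u_0)$. Thus $J(W_0+z+y(z))-J(W_0)$ is a holomorphic extension of $\varphi(u_0+z)-\varphi(u_0)$, bounded by $C$. Cauchy's estimates give
$$|\partial_l^m\varphi(u_0)|\le C\,m!\,c_3^{-m}\qquad(m\ge1,\ 1\le l\le k).\tag{D.1}$$

### Step III: The Procedure

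Cover $[-G,G]^k$ by $\lceil2G/c_3\rceil^k\le C$ cubes of side $c_3$. On each cube take the tensor grid with $m$ Chebyshev nodes per axis. Then proceed as follows.

1. At each node make a pinned run of mean error at most $\eta$, and record the final value of $J$.
2. On each cube interpolate these values by a polynomial $\widehat\varphi$ of degree less than $m$ in each variable.
3. Find a point $\widehat u$ that minimizes these polynomials over their cubes to within $\epsilon/4$.
4. Return the endpoint $\widehat W$ of one more pinned run at $\widehat u$, again of mean error at most $\eta$.

Interpolation of a function $g$ at $m$ Chebyshev nodes on an interval of length $c_3$ has error at most $2(c_3/4)^m\sup|g^{(m)}|/m!$. Its operator norm for the supremum norm is at most $1+\frac2\pi\log m\le m$ (Rivlin, 1990). Apply these facts one coordinate at a time, together with (D.1). The largest error $\Delta=\sup|\widehat\varphi-\varphi|$ over all cubes then satisfies
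$$\mathbb E\Delta\le Cm^k4^{-m}+Cm^{2k}\eta .$$
For the second term, we bounded the largest error at a node by the sum over all $Cm^k$ nodes.

Take $m=\lceil C\log(1/\epsilon)\rceil$ and $\eta=c\,\epsilon\,m^{-2k}$, so that $\mathbb E\Delta\le\epsilon/4$ and $\eta\le\epsilon/4$. Then
$$\mathbb EJ(\widehat W)\le\mathbb E\varphi(\widehat u)+\eta\le J^*+2\,\mathbb E\Delta+\epsilon/4+\eta\le J^*+\epsilon .$$
There are at most $Cm^k$ runs, and Step I gives the stated numbers of steps. ∎

It remains to account for the cost of item 3. Pinned iterates satisfy $\|v^t\|\le G$, so the recorded values differ by at most $C$. By Markov's inequality for polynomials, each interpolant is $Cm^{k+2}$-Lipschitz. Bisection on the value and on the coordinates therefore finds $\widehat u$ with $C\log(1/\epsilon)$ feasibility tests for polynomial inequalities in $k$ variables. For fixed $k$, each test takes a number of arithmetic operations polynomial in the degree (Renegar, 1992).
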